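# The Cost of Counting Distinct Items Online under Oblivious Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Oblivious differential privacy (ODP), introduced by Allen et al., requires the output and the memory access pattern of an algorithm to be jointly differentially private. Such an algorithm gives noisy answers anyway, so one may hope that extra noise buys cheap memory accesses. We determine, up to $n^{o(1)}$ factors, how much error this takes for a running count of the distinct items among $n$ records. For every fixed $\gamma>0$, additive error $n^{1/2-\gamma}$ is impossible with a constant number of accesses per record, while error $\tilde O(\sqrt n)$ is achievable. For error up to $n^{1/4-\gamma}$ we prove a lower bound of $\Omega(\log n/\log w)$ accesses per record with $w$-bit cells, which is tight when $w$ is a large enough polylogarithm. We work in the cell-probe model with a secret random tape and visible record arrivals. The lower bounds allow $w=n^{o(1)}$, private memory of $n^{1-\gamma}$ bits, $\epsilon=o(\log n)$ and $\delta\le n^{-\gamma}$.

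## 1 Introduction

A trusted processor lets a data collector compute on records that it is not allowed to see. The processor has little memory of its own, and the addresses it touches in external memory are exposed. Allen, Ding, Kulkarni, Nori, Ohrimenko and Yekhanin [1] proposed the following notion of privacy for this setting.

**Definition 1.1.** An algorithm is *$(\epsilon,\delta)$-ODP* if, for any two inputs of $n$ records that differ in one record, and any event about the output and the access pattern, the two probabilities $p,p'$ of the event satisfy $p\le e^\epsilon p'+\delta$.

Their first application is counting distinct items, for which they describe two algorithms. One sorts the records obliviously, using $O(\log n)$ accesses per record, and answers once at the end with additive error $O(1/\epsilon)$. The other keeps a sketch in private memory and works online, but has multiplicative error. This suggests a question:

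*How accurate can an online ODP count be if we allow only a few external accesses per record?*

Without privacy, a hash table gives the exact count at constant overhead. Lower bounds for private data structures do not settle the question, because they rely on individual operations being answered correctly. An algorithm with error $\alpha$ may put off $\alpha$ records and then process them together. Moreover, forcing its answer to change takes more than $\alpha$ records, and group privacy says almost nothing about so large a change.

Our results are as follows. In both lower bounds, $\gamma>0$ is fixed, record arrivals are visible, private memory has at most $n^{1-\gamma}$ bits, and $\delta\le n^{-\gamma}$.

- For error at most $n^{1/4-\gamma}$, the overhead is $\Omega(\log n/\log w)$ with $w$-bit cells, even when $\epsilon$ is a small multiple of $\log n$ (Theorem 4.1).
- For error at most $n^{1/2-\gamma}$, constant overhead is impossible when $w=n^{o(1)}$ and $\epsilon=o(\log n)$ (Theorem 4.2).
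- Standard constructions complement both bounds for fixed $\epsilon$ (Theorem B.1). They give constant overhead with error $O(\sqrt n\log^2n)$. With cells of $\Theta(\log^4n)$ bits, they give overhead $O(\log n/\log\log n)$ with error $O(\log^{1.5}n)$.

So $1/2$ is the exact error exponent for constant overhead. With large polylogarithmic cells, raising the error from polylogarithmic to $n^{0.24}$ saves only a constant factor in accesses. We do not determine the growth rate of the overhead between the exponents $1/4$ and $1/2$.

**Related work.** Larsen and Nielsen [16] proved a logarithmic cell-probe lower bound for oblivious RAM (ORAM). The closest results to ours are those of Persiano and Yeo [20, 21], who extend it to differentially private RAMs, sets and other structures that answer each operation as it arrives. Bounds for large $\epsilon$ [19], for sorting [5] and for exact priority queues [11] are known when records are indivisible. Epasto, Lyu and Manurangsi [8] bound the space of private algorithms, rather than their accesses. We know of no earlier superconstant cell-probe bound under record-level privacy that tolerates polynomial additive error. We make no claim about offline algorithms, where lower bounds meet barriers from circuit complexity [4].

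Our proof borrows from several areas. It uses cell sampling [12, 18], which was applied to oblivious structures in [15]. It also uses kernel decompositions [2, 10], planting and resampling [17], global hypercontractivity [13, 14], a geometric argument from gap-Hamming lower bounds [24], and conditioning to remove correlations [22].

## 2 Preliminaries

### 2.1 Online Algorithms on Trusted Processors

The input is a stream of $n$ records. Each holds an item from a domain of size $\mathrm{poly}(n)$ that contains $\{0,\dots,n\}$. External memory has $2^w$ cells of $w\ge\log_2n$ bits, initially zero. An access reads one cell and may overwrite it.

Between records, the algorithm keeps $m$ private bits. It knows the index of the current record, can read an arbitrarily long secret random tape, and computes for free. The adversary sees the addresses accessed while each record is processed, but not the contents of cells.

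After each record, the algorithm estimates the number of distinct items so far. It has *error* $\alpha\ge1$ if, for every stream and every time, the estimate is within $\alpha$ with probability at least $2/3$. It has *overhead* $q\ge1$ if it makes at most $qn$ accesses in expectation on every stream.

In the lower bounds we assume failure probability at most $\beta^2$, for a small absolute constant $\beta$. The median of constantly many independent copies achieves this. It changes $q,m,w,\epsilon,\delta$ by constant factors, which our proofs absorb.

### 2.2 Probabilistic Tools

Logarithms are natural. We write $\mathsf H$ for entropy and $\mathsf I$ for mutual information. We use the chain rule, Pinsker's inequality, and the bound $\sum_i\mathsf I(S_i;A)\le\mathsf I(S;A)$ for independent $S_i$. We also use the standard estimates

$$\nu(E)\log\frac1{\mu(E)}\le \mathrm{KL}(\nu\|\mu)+1,\qquad \mathbb E_\nu\Big(\log\frac{d\nu}{d\mu}\Big)_+\le \mathrm{KL}(\nu\|\mu)+1.\tag{1}$$

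Harris's inequality states that an increasing and a decreasing function of independent bits have nonpositive covariance.

**Lemma 2.1** (special case of [23, Corollary 2.4]). *Let $y$ be a uniform 0/1 vector and $\Pi$ an orthogonal projection of rank $j$. For every vector $b$, $\Pr[\|\Pi y-b\|<\sqrt j/4]\le2e^{-\Omega(j)}$.*

A *$\rho$-sample* of a finite set keeps each element independently with probability $\rho$. A function $f$ of a $\rho$-sample $X$ is a multilinear polynomial in the centered indicators $X_e-\rho$. Let $\partial_Af$ be its derivative in the coordinates of $A$. Let $\mathsf T_\lambda$ multiply the degree-$d$ part by $\lambda^d$. The next lemma is a variant of results in [13, 14], proved in Appendix A.

**Lemma 2.2.** *Let $r\ge1$, and suppose $\|\partial_Af\|_1\le r^{|A|}$ and $\|\partial_Af\|_\infty\le r^{|A|}D$ for all $A$, including $\emptyset$. If $p\ge2$ is even and $0\le\lambda\le\min(1/r,1/(6p))$, then $\|\mathsf T_\lambda f\|_2\le D^{1/p}$.*

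## 3 A Lower Bound Framework for Oblivious Differential Privacy

We cut a random stream into batches and argue in four steps.

1. By privacy, batches that contain the same item seldom share a rarely used cell.
2. A short sketch of the execution can simulate batches containing an item $x$, once it is given a few more cells. We call these cells a *kernel*. If the overhead is low, each item has few kernels.
3. Kernels are often nonempty, since otherwise the sketch would know too much about the data.
4. The sketch is too short to notice whether $x$ really arrived. So later batches containing $x$ return to the kernel used at its arrival, contradicting step 1.

Fix $\gamma\in(0,1/2)$ and an $(\epsilon,\delta)$-ODP algorithm with $m=O(n^{1-\gamma})$. Fix an integer $B$ and a number $K$ such that

$$n^\gamma\alpha^2\le B\le2n^{1-\gamma},\qquad K\ge w,\qquad k:=q\log K\le c\log n.\tag{2}$$

Here $c>0$ is small in terms of $\gamma$, and $n$ is large. Hidden constants in this section are absolute. Note that $q\le K$. Every quantity $e^{O(k)}$, including any fixed power of $K$, is $n^{O(c)}$. Put $D=e^{Ck}$, where $C\ge1$ is an absolute constant chosen in Lemma 3.3.

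### 3.1 The Hard Stream and a Linking Attack

Let $u=\lfloor n/2\rfloor$ and $N=\lfloor u/(100B)\rfloor$, so that $NB=\Theta(n)$ and $N=\Omega(n^\gamma)$. Draw $y\in\{0,1\}^u$ uniformly. For $x\in[u]$, record $x$ holds item $x$ if $y_x=1$, and item $0$ otherwise. Next come independent uniform *real batches* $S^1,\dots,S^N\in[u]^B$. The remaining records hold $0$.

The *execution* $\mathcal E$ consists of the tape, $y$ and the real batches. Let $\mathcal E_t$ omit the batches from $S^t$ onward. The *run* $(t,S)$ is what the algorithm would do on receiving $S$ in place of $S^t$.

A *virtual record* is a uniform triple $(t,S,i)\in[N]\times[u]^B\times[B]$, independent of everything else. Its item is $S_i$. A *real record* is $(t,S^t,i)$ with $t,i$ uniform. We write $S\ni x$ for a uniform batch with $x$ placed at a uniform position.

Given $\mathcal E_t$, let $\pi_t(z)$ be the probability that run $(t,S)$ accesses cell $z$ when $S$ is uniform. Let $\pi_t(z\mid x)$ be this probability when $S\ni x$. Since $S^t$ is uniform given $\mathcal E_t$, we have $\mathbb E\sum_{t,z}\pi_t(z)\le qn$.

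Let $\Lambda=n^{\gamma/2}$. Cell $z$ is *busy* at time $t$ if $\pi_t(z)>\Lambda/N$, or if at least $\Lambda$ earlier real batches accessed it. Otherwise it is *quiet*. At a uniform time, the expected number of busy cells is at most $2qn/\Lambda$.

Call batches $t_1<\dots<t_h$ *linked* if they all access a cell that fewer than $\Lambda$ batches before $t_h$ accessed. The adversary can see this event.

**Lemma 3.1.** *Let $h\ge2$ and $\chi_h=e^{h\epsilon}(qn\Lambda^{h-1}/N^h+h\delta)$.*

*(a) Choose $h$ independent uniform positions in the real batches, lying in batches $t_1,\dots,t_h$. Copy the item at the first position to the others. The probability that $t_1<\dots<t_h$ and these batches are linked is at most $\chi_h$.*

*(b) In the unmodified stream, a uniform item of $[u]$ occurs in $h$ linked batches with probability at most $\chi_h$.*

*Proof.* Each access completes at most $\Lambda^{h-1}$ linked tuples. So without the copying, the probability in (a) is at most $qn\Lambda^{h-1}/N^h$. Group privacy gives (a).

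Copying has the same law as conditioning the $h$ items to be equal, an event of probability $u^{1-h}$. Hence the expected number of tuples of equal items in linked batches is at most $(NB)^hu^{1-h}\chi_h\le u\chi_h$. This gives (b). ∎

### 3.2 A Sketch of the Execution

A *pair* is an address together with a $w$-bit value. View the memory just before batch $t$ as a set $M_t$ of pairs, and let $M_0$ be the initial memory. Let $P_t(S)\subseteq M_t$ consist of the pairs whose cells are quiet at time $t$ and accessed by run $(t,S)$.

Let $\rho=K^{-20}$. A *seed* is a triple $Z=(t,S^\circ,X)$ of a uniform time, a uniform batch and a $\rho$-sample of all pairs. These are independent of each other and of $\mathcal E$. Put $W=X\cup P_t(S^\circ)$. Given $\mathcal E$ and $t$, the density of $W$ relative to a $\rho$-sample is the increasing function

$$F_t(W)=\mathbb E_S\big[\rho^{-|P_t(S)|}\,\mathbf 1[P_t(S)\subseteq W]\big].$$

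To *resample* from $Z$ is to draw a batch $S$ with probability

$$u^{-B}\rho^{-|P_t(S)|}\,\mathbf 1[P_t(S)\subseteq W]\,/\,F_t(W).$$

This is the law of $S^\circ$ given $(\mathcal E,t,W)$. So $S$ is uniform given $(\mathcal E,t)$. Given also $S$, the divergence of $W$ from a $\rho$-sample is $|P_t(S)|\log(1/\rho)$. Therefore

$$\mathsf I(S;Z\mid\mathcal E)=\mathsf I(S;W\mid\mathcal E,t)\le\mathbb E|P_t(S)|\log(1/\rho)=O(kB).\tag{3}$$

Let $R=\lceil K^2D\rceil$ and let $V$ be a $\sqrt\rho$-sample of all pairs. Draw seeds $Z_r=(t_r,S_r^\circ,X_r)$ for $r\le R$, independently given $V$, with each $X_r$ a $\sqrt\rho$-sample of $V$. The *sketch* $\Xi$ consists of $V$, the seeds, and a message that lists:

- every pair of $V\cap(M_{t-1}\triangle M_t)$, together with $t$, for all $t\in[N]$;
- for each $r$, the set $P_{t_r}(S_r^\circ)$, and the private state, the busy cells with their contents, and the true distinct count just before batch $t_r$.

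Let $J$ be a set of pairs with distinct addresses. Define $P_t^J(S)$ like $P_t(S)$, with the same quiet cells, but after writing $J$ into the memory. For an item $x$ and $I\subseteq[N]$, set

$$Y_Z(x,J,I)=\frac{\mathbf 1[t\in I]}{F_t(W)}\;\mathbb E_{S\ni x}\Big[\rho^{-|P_t^J(S)\setminus J|}\,\mathbf 1[J\subseteq P_t^J(S)\subseteq W\cup J]\Big].$$

Runs that do not finish contribute zero. Let $Y=\frac1R\sum_rY_{Z_r}$.

A run *hits* $J$ if it accesses an address of $J$ that is quiet at its time. Given $\mathcal E$, let $\ell(x,J,I)$ be the probability, over uniform $t$ and $S\ni x$, that $t\in I$ and run $(t,S)$ hits $J$.

**Lemma 3.2.** *(a) $\mathsf I(\mathcal E;\Xi)=O(n/K^8)$. (b) The tape and $\Xi$ determine $Y$, and suffice to resample from any $Z_r$ and simulate the resulting run. (c) If $J\neq\emptyset$, then $\mathbb E[Y(x,J,I)\mid\mathcal E]\le\ell(x,J,I)$.*

*Proof.* (a) Only the message depends on $\mathcal E$. Its expected length is

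$$O(\sqrt\rho\,qnw)+R\cdot O(m+wqn/\Lambda+wqn/N)=O(n/K^8).$$

(b) The sketch determines $W_r\cap M_{t_r}$. Simulate each run, and abandon it when it needs a quiet cell supplied neither by this set nor by $J$. This evaluates all the indicators and weights above.

(c) Since $F_t$ is the density of $W$, every fixed set $A$ satisfies $\mathbb E[\rho^{-|A|}\mathbf 1[A\subseteq W]/F_t(W)]\le1$. So the expectation in (c) is at most $\Pr_{t,S\ni x}[t\in I,\ J\subseteq P_t^J(S)]$. On this event, all addresses of $J$ are quiet and the modified run accesses them. The true run agrees with it until the first such access, so it hits $J$. ∎

### 3.3 Kernels

A batch makes about $qB$ accesses, each of which may depend on all of its records. The next lemma nevertheless isolates $O(q)$ cells for a single item. Draw $\mathcal E$ and a seed $Z$, resample $S$, choose $i$ uniformly, and put $x=S_i$. Given $\mathcal E$, the triple $(t,S,i)$ has the law of a virtual record.

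**Lemma 3.3.** *There is a function $J^*$ of $(\mathcal E,Z,S,i)$, equal either to $\bot$ or to a subset of $P_t(S)$ of size at most $Cq$, with the following properties. For $J\ne\bot$, write*

$$\nu(x,J,I)=\Pr[J^*=J,\ t\in I\mid\mathcal E,x],\qquad\nu(x,J)=\nu(x,J,[N]).$$

*(a) $\Pr[J^*=\bot]\le0.1$, and each nonzero $\nu(x,J)$ is at least $1/(2D)$.*

*(b) For fixed $\mathcal E,x,J,I$ with $\nu(x,J,I)\ge\nu(x,J)/K>0$, we have $Y(x,J,I)\ge\nu(x,J,I)/2$ with probability $1-o(1)$ over $\Xi$.*

The at most $2D$ sets $J$ with $\nu(x,J)>0$ are the *kernels* of $x$.

*Proof.* **Construction.** Let $G=P_t(S)\setminus P_t(S^\circ)$, which is a subset of $X$. For fixed $(\mathcal E,x)$, partition the values of $G$ greedily. Conditioned on the values not yet assigned, choose an inclusion-maximal $J$ with $\Pr[J\subseteq G]\ge(K\rho)^{|J|}$. Assign to $J$ all remaining values that contain it, and repeat. No set is chosen twice. Let $J$ now denote the set assigned to $G$. By maximality,

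$$\Pr[A\subseteq G\mid\mathcal E,x,J]\le(K\rho)^{|A|}\quad\text{whenever }A\cap J=\emptyset.\tag{4}$$

A class chosen when mass $s$ remains has mass at least $s(K\rho)^{|J|}$. The average of $\log(1/s)$, weighted by class mass, is at most $\int_0^1\log(1/s)\,ds=1$. Hence

$$\mathsf H(J\mid\mathcal E,x)\le\mathbb E|J|\log\frac1{K\rho}+1.$$

By (3) and the independence of the $S_i$, we have $\mathsf I(x;Z\mid\mathcal E)=O(k)$. Since $X$ is a $\rho$-sample that always contains $J$,

$$\mathbb E|J|\log\frac1\rho\le\mathsf I(x,J;Z\mid\mathcal E)\le O(k)+\mathbb E|J|\log\frac1{K\rho}+1.$$

So $\mathbb E|J|=O(q)$, and both $\mathsf H(J\mid\mathcal E,x)$ and $\mathsf I(x,J;Z\mid\mathcal E)$ are $O(k)$.

Let $\psi(Z)=\Pr[Z\mid\mathcal E,x,J]/\Pr[Z]$. Set $J^*=J$ if

$$|J|\le Cq,\quad\Pr[J\mid\mathcal E,x]\ge1/D,\quad\psi(Z)\le D,\quad\Pr[\psi\le D\mid\mathcal E,x,J]\ge1/2,$$

and $J^*=\bot$ otherwise. For large $C$, Markov's inequality and (1) give (a).

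**A lower bound on $Y_Z$.** Fix $\mathcal E,x,J,I$ as in (b). Let $\mathcal A=\{Z:t\in I,\ \psi(Z)\le D\}$. Then

$$a:=\Pr[\mathcal A\mid x,J]=\nu(x,J,I)/\Pr[J\mid x]\ge1/(2K).$$

For a seed $Z$, put $Z^+=(t,S^\circ,X\cup J)$ and

$$\phi(Z)=\rho^{|J|}\psi(Z^+)\,\mathbf 1[Z^+\in\mathcal A]/a.$$

Since $\psi$ vanishes unless $J\subseteq X$, we have $\mathbb E\phi=1$. Also $0\le\phi\le2KD$.

Every run assigned to $J$ has $J\subseteq P_t(S)=P_t^J(S)$. Comparing $Y_Z$ with the resampling probabilities, and using $F_t(W)\le F_t(W\cup J)$, we get

$$Y_Z(x,J,I)\ge\mathbf 1[t\in I]\,\rho^{|J|}\,u\Pr[x,J\mid Z^+]\ge\nu(x,J,I)\,\phi(Z).$$

The last step is Bayes' rule, $u\Pr[x,J\mid Z^+]=\Pr[J\mid x]\,\psi(Z^+)$. It remains to show that $\frac1R\sum_r\phi(Z_r)$ has variance $o(1)$.

**The variance.** Given $(t,S^\circ,S)$, the set $X$ is a $\rho$-sample conditioned to contain $G$ and reweighted by the decreasing function $1/F_t(X\cup P_t(S^\circ))$. By Harris's inequality, it contains a set $A$ with probability at most $\rho^{|A\setminus G|}$. Summing over the values of $A\cap G$ and using (4),

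$$\Pr[A\subseteq X\mid x,J,\mathcal A]\le2K\,((K+1)\rho)^{|A|}\quad\text{whenever }A\cap J=\emptyset.$$

Let $f(X)=\mathbb E[\phi\mid X]$. This function ignores the coordinates in $J$, and is the density of $X\setminus J$ given $(x,J,\mathcal A)$. For nonempty $A$ disjoint from $J$,

$$\|\partial_Af\|_1\le\sum_{A'\subseteq A}\mathbb E[f\mid X\cap A=A']\le2K\sum_{A'\subseteq A}(K+1)^{|A'|}2^{|A\setminus A'|}\le K^{3|A|}.$$

Also $\|f\|_1=1$ and $\|\partial_Af\|_\infty\le2^{|A|}\cdot2KD$.

Conditional expectation given $V$ maps each standardized coordinate of $X_r$ to $\lambda$ times that of $V$, where $\lambda^2=\sqrt\rho/(1+\sqrt\rho)\le K^{-10}$. So $\mathbb E[f(X_r)\mid V]$ has the same $L^2$ norm as $\mathsf T_\lambda f$. Apply Lemma 2.2 with $r=K^3$ and $p=2\lceil K^2\rceil$. As the seeds are independent given $V$, the variance is at most

$$2KD/R+(2KD)^{2/p}-1=o(1).$$

Chebyshev's inequality gives (b). ∎

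### 3.4 Accuracy Forces Nonempty Kernels

Let $\zeta=n^{-\gamma/8}$. Given a random 0/1 vector $y'$, call a vector $v$ with $\|v\|^2\le B$ *predictable* if some fixed number is within $\alpha$ of $\langle v,y'\rangle$ with probability at least $1-\beta$. The next argument adapts [24].

**Lemma 3.4.** *If $y'$ has divergence $\Delta$ from uniform, then all predictable vectors lie within distance $\zeta\sqrt B$ of one subspace of dimension $O(\Delta+1)$.*

*Proof.* Choose a maximal sequence $v_1,\dots,v_d$ of predictable vectors, each farther than $\zeta\sqrt B$ from the span of its predecessors. We must bound $d$. With probability at least $1/2$, at most $2\beta d$ of the predictions fail.

Fix $d'\ge(1-2\beta)d$ of the vectors. Let $s_1\ge\dots\ge s_{d'}$ be the squared singular values, divided by $B$, of the matrix with these rows. Then $\sum s_l\le d'$, and Gram–Schmidt gives $\prod s_l\ge\zeta^{2d'}$. Put $j=\lceil d'/2\rceil$. The first $j-1$ values have product at most $e^{d'}$, so $s_j\ge(\zeta^2/e)^2$.

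Let $\Pi$ project onto the top $j$ right singular vectors. If all $d'$ predictions succeed, then $\Pi y'$ is within $e\alpha\sqrt{d'}/(\zeta^2\sqrt B)$ of a fixed point. By (2), this is less than $\sqrt j/4$. For uniform $y'$, Lemma 2.1 bounds the probability by $2e^{-\Omega(d)}$.

There are $e^{O(\beta\log(1/\beta))d}$ choices of the $d'$ vectors. So for small $\beta$, an event of probability at least $1/2$ has uniform probability at most $2e^{-\Omega(d)}$. Now (1) gives $d=O(\Delta+1)$. ∎

**Lemma 3.5.** *$\Pr[J^*=\emptyset]\le1/2$. Hence $J^*$ is a nonempty kernel with probability at least $0.4$.*

*Proof.* Let $U'\subseteq[u]$ be the items that occur in no real batch, and let $y'=y|_{U'}$. Let $\mathcal K$ consist of $\Xi$ and all of $\mathcal E$ except $y'$. By Lemma 3.2(a), the law of $y'$ given $\mathcal K$ has expected divergence $o(n)$ from uniform.

Apply Lemma 3.4 to this law. Let $\Pi$ project $\mathbb R^u$ onto the orthogonal complement, within $\mathbb R^{U'}$, of the resulting subspace. For a uniform item $x$ with unit vector $e_x$,

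$$\mathbb E\big[1-\|\Pi e_x\|^2\big]\le(NB+o(n))/u\le0.01+o(1).$$

Choose $r$ uniformly and resample $S$ from $Z_r$. Given $\mathcal K$, a uniform position of $S$ holds $x$ with probability $Y_0(x)/u$, where $Y_0(x)=Y(x,\emptyset,[N])$. Suppose that $\Pr[J^*=\emptyset]>1/2$. Then Lemma 3.3(b) gives $\mathbb E\min(Y_0(x),1/2)\ge1/4-o(1)$, so

$$\mathbb E\,\frac1B\sum_i\|\Pi e_{S_i}\|^2=\mathbb E\big[Y_0(x)\|\Pi e_x\|^2\big]\ge0.24.\tag{5}$$

We now bound the left side from above. Let $v_S$ be the indicator vector of the set of items in $S$. Given $\mathcal E$, the pair $(t_r,S)$ is uniform. So the estimate at the end of this run is accurate with probability at least $1-\beta^2$. By Lemma 3.2(b), it can be computed from $(\mathcal K,S)$.

The true count after the run equals a quantity determined by $(\mathcal K,r,S)$, minus $\langle v_S|_{U'},y'\rangle$. Also, $(r,S)$ is independent of $y'$ given $\mathcal K$. By Markov's inequality, $v_S|_{U'}$ is predictable with probability at least $1-\beta$. In that case $\|\Pi v_S\|\le\zeta\sqrt B$.

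Scan the positions of $S$ in order, maintaining the sum $v$ of $e_{S_i}$ over the positions kept so far. Drop position $j$ if $S_j$ repeats an earlier item or $|\langle\Pi e_{S_j},v\rangle|>\zeta$, and keep it otherwise. Since $\|\Pi v\|^2\le B$, at most $B+B/\zeta^2\le n^{-\gamma/2}u$ values of $S_j$ would be dropped.

By the chain rule and (3), the expected divergences from uniform of $S_j$ given $(\mathcal K,S_{<j})$ sum to $\mathsf I(S;\mathcal K)\le\mathsf I(S;Z_r\mid\mathcal E)=O(kB)$. By (1), the number $b$ of dropped positions therefore has $\mathbb Eb=O(c/\gamma)B$.

At the end of the scan, $\|v_S-v\|\le\sqrt b$. In the predictable case,

$$\sum_i\|\Pi e_{S_i}\|^2\le b+2\zeta B+\|\Pi v\|^2\le b+2\zeta B+(\zeta\sqrt B+\sqrt b)^2\le3b+4\zeta B.$$

So the left side of (5) is at most $\beta+O(c/\gamma)+o(1)$, a contradiction. ∎

### 3.5 From Virtual Records to Real Records

So far, kernels describe batches that never happened. A real batch changes the memory and the sketch, and its records may share randomness that the sketch remembers. We handle this by conditioning on a few records of the batch.

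A *label* is a function of $(\mathcal E_t,t,S,i)$ that consists of the item $S_i$ and $O(K^3)$ further bits. Write $o^{\rm re}$ and $o^{\rm vi}$ for the labels of a real and a virtual record, and $x(o)$ for the item in a label $o$.

**Lemma 3.6.** *For each item $x$, let $\mathcal L(x)$ be a string of at most $\sqrt N$ bits determined by $(\mathcal E,\Xi)$. There is a random label $o'$, with $(t,o')$ independent of $\Xi$ given $\mathcal E$, such that the following are within total variation distance $O(1/K)$:*

*(a) $(t,\mathcal E_t,o',\Xi)$ and $(t,\mathcal E_t,o^{\rm re},\Xi)$;*

*(b) $(t,\mathcal E_t,o',\mathcal L(x(o')))$ and $(t,\mathcal E_t,o^{\rm vi},\mathcal L(x(o^{\rm vi})))$.*

*Proof.* Let $b=\lfloor B/K^5\rfloor$. Let $o_1,\dots,o_b$ be the labels at independent uniform positions of $S^t$. Choose $j\in[b]$ uniformly and put $\omega=(o_1,\dots,o_{j-1})$. Draw $o'$ afresh from the law of $o_j$ given $(t,j,\mathcal E_t,\omega)$.

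(a) By the chain rule over $j$ and then over $t$, the average of $\mathsf I(o_j;\Xi\mid\mathcal E_t,\omega)$ is at most $\mathsf I(\mathcal E;\Xi)/(Nb)=O(K^{-3})$. Apply Pinsker's inequality.

(b) Condition on $(t,j,\mathcal E_t)$. Generate $o'$ by drawing its item $x$ given $\omega$, and then the rest given $(x,\omega)$, arbitrarily if this pair is impossible. Make three changes in turn.

1. Draw $x$ uniformly instead. This costs $O(1/K)$, because $\mathsf I(x;\omega)\le\mathsf H(\omega)/B=O(K^{-2})$.
2. Replace $\omega$ by a copy independent of $(\mathcal E,\Xi)$. For each fixed $x$, we have $\sum_t\mathsf I(S^t;\mathcal L(x)\mid\mathcal E_t)=O(\sqrt N)$. So this costs $O(N^{-1/4})$ on average.
3. Draw $x$ given the new copy of $\omega$. This again costs $O(1/K)$.

The result is the label of a virtual record. ∎

We now define a short label that usually contains the kernel. Let $\kappa=n^{-\gamma/9}$. Let $\mathrm{Own}(t,S,i)$ consist of the pairs of $P_t(S)$ whose address $z$ has $\pi_t(z\mid S_i)\ge\kappa$. If there are more than $w^2$ such pairs, let it be empty instead. This definition does not involve $K$.

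**Lemma 3.7.** *For a virtual record, $\mathbb E|\mathrm{Own}|=O(q)$. With probability $1-o(1)$, either $J^*=\bot$ or $J^*\subseteq\mathrm{Own}$.*

*Proof.* Fix $\mathcal E_t$ and a quiet cell $z$, so $\pi_t(z)=O(n^{-\gamma/2})$. The centered conditional expectations of the access indicator, given each single $S_i$, are orthogonal. Hence $B\,\mathrm{Var}_x\,\pi_t(z\mid x)\le\pi_t(z)$. By Chebyshev's inequality, the fraction of items with $\pi_t(z\mid x)\ge\kappa$ is at most $4\pi_t(z)/(B\kappa^2)$.

Let $n_z$ count the positions of $S$ holding such items. Then $\mathbb E[n_z(n_z-1)]\le16\pi_t(z)^2/\kappa^4\le\pi_t(z)$. Since $n_z\le1+n_z(n_z-1)$, the expected value of $\sum_i|\mathrm{Own}(t,S,i)|$ before truncation is at most $2\sum_z\pi_t(z)$. This proves the first claim, and shows that truncation has probability $O(q/w^2)=o(1)$.

The kernels of $x$ contain at most $2CqD$ pairs in all. Each lies in $P_t(S)$ while failing the threshold with probability at most $\kappa$. Finally, $2CqD\kappa=o(1)$. ∎

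A *test* is a family of events $\Phi(x,J,s)$, determined by the tape and $\Xi$, such that $\Phi(x,J,s)$ implies $\Phi(x,J,s')$ for $s'\le s$. Call $(x,J,s)$ *reliable* if $\Pr[\Phi(x,J,s)\mid\mathcal E]\ge0.9$. A real record with item $x$ and time $t$ *passes* if $\Phi(x,J,t)$ holds for some $J\subseteq\mathrm{Own}$ with $1\le|J|\le Cq$.

**Lemma 3.8.** *Suppose that, with probability at least $0.38$, $J^*$ is a nonempty kernel and $(x,J^*,t)$ is reliable. Then a real record passes with probability at least $0.3$.*

*Proof.* Use the label $(S_i,\mathrm{Own})$. Let $\mathcal L(x)$ list each nonempty kernel $J$ of $x$ with the largest $s$ for which $(x,J,s)$ is reliable, if there is one. This takes $e^{O(k)}\le\sqrt N$ bits.

By Lemma 3.7, with probability at least $0.38-o(1)$ a virtual label contains a listed $J$ with $s\ge t$. By Lemma 3.6(b), the same holds for $o'$. Since $(t,o')$ is independent of $\Xi$ given $\mathcal E$, it passes with probability at least $0.9\cdot0.38-o(1)$. Apply Lemma 3.6(a). ∎

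## 4 Lower Bounds for the Number of Distinct Items

### 4.1 Error Below $n^{1/4}$

**Theorem 4.1.** *For every $\gamma\in(0,1/4)$ there is $c>0$ such that the following holds for large $n$. Let $m\le n^{1-\gamma}$, $\epsilon\le c\log n$ and $\delta\le n^{-\gamma}$. In the model of §2.1, every online $(\epsilon,\delta)$-ODP algorithm for the number of distinct items with error at most $n^{1/4-\gamma}$ has overhead $q\ge c\log n/\log w$.*

In this range there are many more batches than records per batch, so linking two occurrences of an item already violates privacy.

*Proof.* Suppose $q\log w<c\log n$. Then (2) holds with $B=\lceil n^{1/2-\gamma}\rceil$ and $K=w$, and $N=\Theta(n^{1/2+\gamma})$. Let $\Phi(x,J,s)$ be the event

$$Y(x,J,(s,N])\ge1/(4DK).$$

Fix $\mathcal E$, $x$ and a kernel $J$. The times $s$ with $\nu(x,J,(s,N])<\nu(x,J)/K$ carry mass at most $\nu(x,J)/K+1/N$. Summed over kernels, this is at most $1/K+2D/N=o(1)$. At every other time, $(x,J,s)$ is reliable by Lemma 3.3. So by Lemmas 3.5 and 3.8, a real record passes with probability at least $0.3$.

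On the other hand, a real record has at most $(w^2+1)^{Cq}$ candidate sets $J$. By Lemma 3.2(c) and Markov's inequality, it passes with probability at most

$$(w^2+1)^{Cq}\cdot4DK\cdot\mathbb E\,\ell(x,\mathrm{Own},(t,N]).$$

The event in this expectation is that a later batch, given a copy of the record's item, accesses a quiet cell that batch $t$ accessed. By Lemma 3.1(a), its probability is at most $\chi_2=e^{2\epsilon}\,O(qn^{-3\gamma/2}+n^{-\gamma})$. So the record passes with probability at most $n^{O(c)-\gamma}$, a contradiction for small $c$. ∎

### 4.2 Error Below $\sqrt n$

**Theorem 4.2.** *Fix $\gamma\in(0,1/2)$. Let $w=n^{o(1)}$, $m\le n^{1-\gamma}$, $\epsilon=o(\log n)$ and $\delta\le n^{-\gamma}$. In the model of §2.1, the overhead of any online $(\epsilon,\delta)$-ODP algorithm for the number of distinct items with error at most $n^{1/2-\gamma}$ tends to infinity with $n$.*

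Now the algorithm may be able to link every pair of batches with dummy accesses. We therefore follow one item through many arrivals. These events are rare, so we first choose a scale at which the error $1/K$ of Lemma 3.6 is much smaller still.

*Proof.* Suppose the overhead is a constant $q$ for infinitely many $n$. Take $B=\lceil n^{1-\gamma}\rceil$, so $N=\Theta(n^\gamma)$. Put $h=\lceil4/\gamma\rceil$ and $g=h\lceil Cq\rceil$. Then $\chi_h\le n^{-\gamma+o(1)}$. Let $A$ be a large constant. Hidden constants below may depend on $q$ and $\gamma$, but not on $A$.

**Choosing the scale.** Given $(\mathcal E,x)$, the *weight* of a pair is the probability that it belongs to $\mathrm{Own}$ for a virtual record with item $x$. Define $Q_0<\dots<Q_a=n^c$ by $Q_{j+1}=Q_j^{A^2}$. Since $\mathbb E|\mathrm{Own}|=O(q)$, for a suitable $a=O(q)$ some $Q=Q_j$ with $j<a$ has the following property: $\mathrm{Own}$ contains a pair of weight in $[Q^{-A^2},Q^{-1})$ with probability at most $0.01$.

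Set $K=Q^A$. For $A\ge2Cq$ and large $n$, condition (2) holds, $w\le Q$, and $D\le Q^{A^2/2}$.

The probability that $\mathrm{Own}$ contains a kernel pair of weight below $Q^{-A^2}$ is at most $2CqDQ^{-A^2}=o(1)$. Call a kernel *heavy* if all its pairs have weight at least $1/Q$. By Lemmas 3.5 and 3.7, $J^*$ is a nonempty heavy kernel with probability at least $0.39-o(1)$. The weights sum to at most $w^2$, so each item has at most

$$D_0=\lceil(w^2Q+1)^{Cq}\rceil=Q^{O(1)}$$

heavy kernels.

**The first arrival.** Split $[N]$ into $D_0^2$ nearly equal intervals. Call an interval $I$ *substantial* for $(x,J)$ if $\nu(x,J,I)\ge D_0^{-4}$. Put $\theta=D_0^{-4}/2$. Let $\Phi(x,J,s)$ say that at least $g$ intervals lying entirely after $s$ have $Y(x,J,I)\ge\theta$.

Consider the event that $J^*$ is heavy and $t$ lies in an interval that is either not substantial or among the last $g$ substantial ones. Its probability is at most $D_0(D_0^{-2}+2gD_0^{-2})=o(1)$. For large $A$ we have $D_0^{-4}\ge1/K$, so Lemma 3.3(b) applies to every substantial interval. By Lemma 3.8, a real record passes with probability at least $0.3$.

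Except with probability $u\cdot100^{-w}\le n^{-5}$, no item occurs more than $w$ times in the real batches. Classify each passing record by:

- its interval $I_0$, and its rank among the occurrences of its item there;
- the positions of the witnessing set $J$ in the sorted list $\mathrm{Own}$;
- the witnessing intervals $I_1<\dots<I_g$.

There are $Q^{O(1)}$ types with rank at most $w$. Fix the most likely one. It assigns to each item $x$ at most one set $J_x$, with $1\le|J_x|\le Cq$, determined by the execution up to the end of $I_0$.

Let $\mathcal C_x$ be the event that $J_x$ is defined and $Y(x,J_x,I_j)\ge\theta$ for all $j\in[g]$. For uniform $x$, we have $\Pr[\mathcal C_x]\ge Q^{-O(1)}$.

**Later arrivals.** Let $E_j(x)$ be the event that each of $I_1,\dots,I_j$ has a real batch that contains $x$ and hits $J_x$. Put $p_j=\Pr[\mathcal C_x\wedge E_j(x)]$ for uniform $x$, so $p_0\ge Q^{-O(1)}$.

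Fix $j<g$. Whenever $\ell(x,J_x,I_{j+1})<\theta p_j/2$, Lemma 3.2(c) gives $\Pr[\mathcal C_x\mid\mathcal E]\le p_j/2$. Hence

$$\mathbb E\big[\mathbf 1[\mathcal C_x\wedge E_j(x)]\;\ell(x,J_x,I_{j+1})\big]\ge\theta p_j^2/4.$$

Label a record by its item $x$ and one bit. The bit says that $t\in I_{j+1}$, that $E_j(x)$ holds, and that its run hits $J_x$. Let $\mathcal L(x)$ be the indicator of $\mathcal C_x$. The expectation above is the probability that both bits equal one for a virtual record.

For $t\in I_{j+1}$, the event $\mathcal C_x$ is determined by $(\mathcal E_t,\Xi)$. So by Lemma 3.6(b) and then (a), both bits equal one for a real record with probability at least $\theta p_j^2/4-O(1/K)$. Such a record witnesses $\mathcal C_x\wedge E_{j+1}(x)$. Outside the exceptional event above, each item accounts for at most $w$ records. Therefore

$$p_{j+1}\ge Q^{-O(1)}p_j^2-O(Q^{-A}).$$

Since $g$ does not depend on $A$, a large enough $A$ gives $p_g\ge Q^{-O(1)}\ge1/K\ge n^{-c}$.

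If $E_g(x)$ holds, then by pigeonhole one address of $J_x$ is accessed, while quiet, by $h$ batches containing $x$. These batches are linked. Lemma 3.1(b) gives $p_g\le\chi_h\le n^{-\gamma+o(1)}$, a contradiction for $c<\gamma$. ∎

*Remark.* Both proofs use only the privacy of the access pattern. They therefore apply even if the estimates are never shown to the adversary.

## A Proof of Lemma 2.2

We follow the replacement method of [13]. For real $a,b$ and even $p$,

$$(a+b)^p\le a^p+pa^{p-1}b+2p^2a^{p-2}b^2+(3p)^pb^p.$$

For $|b|\le|a|/p$ this is Taylor's theorem. Otherwise it follows from $|a|<p|b|$ and $(p+1)^p+p^p\le(3p)^p$.

Let $\sigma^2=\rho(1-\rho)$, let $0\le\tau\le1/(3p)$, and let $\xi$ be a uniform sign. Since $\mathbb E(X_e-\rho)^p\le\sigma^2$ and $9\binom p2\ge2p^2$,

$$\mathbb E\big(a+\tau b(X_e-\rho)\big)^p\le\mathbb E(a+3\tau\sigma b\,\xi)^p+\sigma^2b^p.$$

Apply this to the coordinates of a multilinear polynomial $g$, one at a time. Bonami's inequality states that $\|\mathsf T_sG\|_p\le\|G\|_2$ for polynomials $G$ in uniform signs and $0\le s\le(p-1)^{-1/2}$. Using it with $s=3\tau$, we obtain

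$$\|\mathsf T_\tau g\|_p^p\le\sum_A\sigma^{2|A|}\|\partial_Ag\|_2^p.\tag{6}$$

Let $\Gamma$ be the maximum of $\|\mathsf T_\lambda f\|_2$ over all $f$ satisfying the hypotheses of the lemma, and let $f$ attain it. This class is closed under $f\mapsto\partial_Af/r^{|A|}$. So $g=\mathsf T_{\lambda/2}f$ has $\|\partial_Ag\|_2\le(\lambda r/2)^{|A|}\Gamma\le\Gamma$. By (6) with $\tau=2\lambda$,

$$\|\mathsf T_{\lambda^2}f\|_p^p\le\Gamma^{p-2}\sum_A\sigma^{2|A|}\|\partial_Ag\|_2^2=\Gamma^{p-2}\|\mathsf T_{\lambda/\sqrt2}f\|_2^2\le\Gamma^p.$$

Since $\|f\|_1\le1$ and $\|f\|_\infty\le D$, Hölder's inequality gives $\Gamma^2=\langle f,\mathsf T_{\lambda^2}f\rangle\le D^{1/p}\,\Gamma$. ∎

## B ORAM-based Algorithms

These upper bounds combine known ideas: hierarchical ORAM [9], large cells as in [3], and the tree counter of [6, 7]. The tree counter releases all prefix sums of $n$ bits with $\epsilon$-differential privacy for each bit. At any given time, its error is $O(\log^{1.5}n/\epsilon)$ with probability $0.9$.

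**Theorem B.1.** *Fix $\epsilon>0$. In the model of §2.1 there are online $(\epsilon,n^{-\omega(1)})$-ODP algorithms with polylogarithmic private memory and:*

*(a) error $O(\log^{1.5}n)$ and overhead $O(\log n/\log\log n)$, for a suitable $w=\Theta(\log^4n)$;*

*(b) error $O(\sqrt n\log^2n)$ and overhead $O(1)$, for a suitable $w=\Theta(\log n)$.*

*Proof.* (a) Let $a=\lceil\log n\rceil$. A *$j$-window* is an aligned block of $a^{j+3}$ records. Keep the current $0$-window in private memory, and append it to an external log when it ends.

For $j\ge1$, table $j$ stores the items of the completed $(j-1)$-windows inside the current $j$-window. It hashes them into $a^j$ cells, each with room for $2a^3$ items. There are $O(\log n/\log\log n)$ tables, and by a Chernoff bound an overflow has probability $n^{-\omega(1)}$.

Whenever a $(j-1)$-window ends, rebuild table $j$ from the log with a fresh hash function from the tape. Removing duplicates, grouping and padding take constantly many scans and oblivious sorts. Batcher's network, applied to whole cells, does this in $O(a^j\log^2n)$ accesses. That is $O(1)$ per record for each table.

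To look up an item, check private memory and then the tables in increasing order. Read the item's cell in each table until it is found, and a uniform cell afterwards. An item that repeats during the lifetime of a table is found before that table is reached. So, up to the overflow probability, all lookup addresses are independent and uniform.

The lookups produce the bits that mark first occurrences. Changing one record changes at most three of these bits. Feed them to the tree counter with parameter $\epsilon/3$.

(b) With cells of $\Theta(\log n)$ bits, a lookup in (a) costs $O(\log^4n)$ amortized accesses. Use the tape to select each domain item independently with probability $p=a^{-4}$. Buffer $a^6$ records at a time. Except with probability $n^{-\omega(1)}$, every buffer has at most $2a^2$ distinct selected items.

Perform exactly $2a^2$ lookups per buffer, padding with a dummy item. This costs $O(1)$ accesses per record. Feed the bits that mark first occurrences of selected items to the tree counter, and divide its output by $p$. Privacy follows as in (a). By Chebyshev's inequality, the error is $O(\sqrt{n/p}+p^{-1}\log^{1.5}n+a^6)=O(\sqrt n\log^2n)$ with probability at least $2/3$. ∎
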